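# A Short Proof of Asymptotic Efficiency for Perturbation Analysis Based Stochastic Approximation with Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the central limit theorem of Tang, L'Ecuyer, and Chen for the averaged PARMSR (perturbation analysis Robbins-Monro single run) algorithm, with updates after each regenerative cycle or after every $L$ observations. One moment inequality for the partial sums of the noise yields consistency, a strong convergence rate, and the linearization of the average. For classically regenerative systems, the original conclusion is obtained under weaker moment conditions. We add a condition on the projection, which is necessary and sufficient for the consistency used in the original proof, and without which the theorem can fail. For one-dependent cycles, the original covariance must be corrected by lag-one terms. The corrected theorem is proved under a stationarity and continuity condition and, for fixed-length updates, a delayed form of the condition on cycle lengths.

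**Key words.** stochastic approximation, averaging, perturbation analysis, regenerative processes, central limit theorem.

## 1 Introduction

Let $\{J_i(\theta),\ i\ge1\}$ be a regenerative cost process with a parameter $\theta\in D\subset\mathbb R^l$. We seek the minimizer $\theta^0$ of

$$\bar J(\theta)=\lim_{t\to\infty}\frac1t\sum_{i=1}^t\mathsf E[J_i(\theta)].$$

The PARMSR algorithm computes perturbation analysis estimates $f_{n+1}$ of the gradient $f=d\bar J/d\theta$ along a single run, and sets

$$\theta_{n+1}=\Pi_D(\theta_n-a_nf_{n+1}),\qquad \bar\theta_n=\frac1n\sum_{j=1}^n\theta_j. \tag{1.1}$$

Two updating rules are considered:

- (R) one update per regenerative cycle;
- (F) one update per $L$ observations, with $L\ge1$ fixed.

Let $N_n$ be the number of observations spent on $n$ updates. The main theorem of Tang, L'Ecuyer, and Chen [14, Theorems 4.1 and 5.1(ii), Corollary 5.1] states that in case (F), $\sqrt{N_n}(\bar\theta_n-\theta^0)$ is asymptotically normal with the efficient covariance, whatever the value of $L$. This extends the averaging results of Ruppert [13] and Polyak and Juditsky [12] to biased and dependent errors. The same limit is stated in [14] for case (R), with the proof omitted.

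The proof in [14] uses an external convergence theorem, a limit theorem for double array martingales, and estimates on products of matrices. The noise is decomposed over cycles four times, with different weights, into 27 terms in all. Later general theorems are organized around martingale or Markov noise. The closest one, due to Fort [7], requires a decomposition into martingale differences and remainders, and is conditional on convergence. Borkar et al. [1] treat geometrically ergodic Markov noise.

Here the cycles are used only to study the *unweighted* noise sums $T_n$. We show that they are asymptotically normal and that

$$\|T_n-T_j\|_p\le C(n-j+n^\nu)^{1/2}\qquad\text{for some }p>2/\nu,$$

where $a_n=O(n^{-\nu})$. The analysis of the recursion uses no property of the noise except this inequality. We compare $T_n$ with a weighted mean of its past values whose mean lag is at most $1/a_n$. Jensen's inequality bounds the difference, and a scalar recursion transfers the bound to the iterates. No matrix products, double arrays, or prior theorems on stochastic approximation are needed, and all values of $L$ are treated at once.

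Several ingredients are known. Recursively averaged noise appears in the convergence theory of Ljung [10]; see also [15]. Subtracting it from the iterates is the device of Bravo and Cominetti [2] and Chandak [3], and Chandak et al. [4] use it to get moment bounds under dependent noise. Bounding the error by a finite random constant times a variable with controlled moments follows [7, Proposition 3.1]. Summation by parts is standard for averaged algorithms (see, e.g., [11]). The comparison with a cycle run at a frozen parameter comes from [5] and [14]. Our contribution is the reduction of the whole argument to the inequality above, and its direct verification.

For classically regenerative systems, the setting adopted in Sections 3–5 of [14], our theorem covers every instance of the original one in which $\theta_n\to\theta^0$ a.s. Two examples show that the printed statement needs repair, at the boundary of $D$ and for one-dependent cycles.

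Section 2 contains the model, the theorem, and these examples. Section 3 analyzes the recursion. Sections 4 and 5 treat cases (R) and (F).

## 2 Model and Main Result

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_p=(\mathsf E\|X\|^p)^{1/p}$, and a prime for transposition. The letter $C$ denotes deterministic constants that may change from line to line.

### 2.1 Model and Algorithms

Cycle $m\ge1$ has length $\eta_m\ge1$ and occupies the times $k_{m-1}<t\le k_m$, where $k_m=\eta_1+\dots+\eta_m$, and $k_m=0$ for $m\le0$. If the parameter is frozen at $\theta$ during this cycle, its length is $\eta_m(\theta)$ and its $i$th sample gradient is $Y_{m,i}(\theta)$. Thus, in a run with constant parameter, $dJ_{k_{m-1}+i}(\theta)/d\theta=Y_{m,i}(\theta)$. Put

$$G_m(\theta)=\sum_{i=1}^{\eta_m(\theta)}Y_{m,i}(\theta),\qquad \bar\eta(\theta)=\mathsf E[\eta_1(\theta)],\qquad H(\theta)=\mathsf E[G_1(\theta)G_1(\theta)'].$$

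The *data* of cycle $m$ are these random functions, taken to be jointly measurable, together with the bounds $Z_m(\cdot)$ and $Z_m^{(0)}$ introduced below. Let $\mathcal F_m$ contain the initial values and the data and observations of the first $m$ cycles. We distinguish two situations:

$$\begin{aligned}
d=1\ \text{(classical regeneration):}&\quad \mathcal G_m=\mathcal F_{m-1};\\
d=2\ \text{(one-dependent regeneration):}&\quad \mathcal G_m=\mathcal F_{m-2}\vee\sigma(\eta_{m-1}).
\end{aligned}$$

Here $\mathcal F_{-1}=\mathcal F_0$ and $\eta_0=0$. In both situations $\mathcal F_{m-2}\subset\mathcal G_m\subset\mathcal F_{m-1}$, and $k_{m-1}$ is $\mathcal G_m$-measurable.

In case (R), cycle $m$ is run at the parameter $\vartheta_m=\theta_{m-2}$. Then $f_m=G_m(\vartheta_m)$ and $N_n=k_n$.

In case (F), let $\tilde\theta_t=\theta_{\lfloor t/L\rfloor}$, and let $\beta_t$ be the sample gradient computed at time $t$ with the changing parameters. Then

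$$f_{n+1}=\frac1L\sum_{i=1}^L\beta_{nL+i},\qquad N_n=nL.$$

In this case we put

$$\vartheta_m=\tilde\theta_{k_{m-d}},\qquad \Delta_m=\max_{k_{m-1}\le t\le k_m}\|\tilde\theta_t-\vartheta_m\|.$$

In both cases $\vartheta_m$ is $\mathcal G_m$-measurable.

As in [14], $\Pi_D$ either cancels a step that leaves $D$ or, if $D$ is closed and convex, returns the nearest point of $D$. Write $q_{n+1}=\theta_{n+1}-\theta_n+a_nf_{n+1}$ for the correction. Under either rule,

$$\|q_{n+1}\|\le a_n\|f_{n+1}\|,\qquad \|\theta_{n+1}-\theta_n\|\le a_n\|f_{n+1}\|. \tag{2.1}$$

### 2.2 Conditions and Statement of the Theorem

The numbering of the conditions follows [14]. Derivatives at boundary points are understood along segments in $D$.

**(A0).** In the run of the algorithm, and in runs with constant parameter, the data of cycle $m$ are independent of $\mathcal G_m$. Their distributions for fixed $\theta$ do not depend on $m$.

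**(A1).** Each $J_i(\cdot)$ is absolutely continuous along segments in $D$.

**(A2).** $\|Y_{m,i}(\theta)\|\le Z_m(\theta)$ for $1\le i\le\eta_m(\theta)$.

**(A3).** $\sup_{\theta\in D}\mathsf E[Z_1(\theta)^{\xi_0}+\eta_1(\theta)^{\xi_0}]<\infty$ for some $\xi_0>4/\nu$, with $\nu$ as in (A4).

**(A4).** $a_0=\bar a$ and $0<a_n\le\bar an^{-\nu}$ for some $\nu\in(1/2,1)$. Moreover, $0\le a_{n+1}^{-1}-a_n^{-1}\to0$.

**(A5).** $D$ is bounded, $\theta^0$ lies in its interior, and $f$ is bounded on $D$. Near $\theta^0$, $f(\theta)=M_1(\theta-\theta^0)+O(\|\theta-\theta^0\|^2)$, where the eigenvalues of $M_1$ have positive real parts.

**(A6).** There is a $C^1$ function $v:\mathbb R^l\to\mathbb R$, with gradient $v_\theta$, such that for every $\epsilon>0$,
$$\inf\{v_\theta(\theta)'f(\theta):\ \theta\in D,\ \|\theta-\theta^0\|\ge\epsilon\}>0.$$

**(A7).** $f$ is Lipschitz on $D$, with constant $B_1$.

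**(A8).** $\bar\eta$ and $H$ are continuous at $\theta^0$.

The next two conditions concern case (F) only.

**(A9).** For some $\theta^*\in D$ and all $1\le i\le\eta_m$,
$$\eta_m\le\eta_m(\theta^*),\qquad \|\beta_{k_{m-1}+i}\|\le Z_m(\theta^*),\qquad \|\beta_{k_{m-1}+i}-Y_{m,i}(\vartheta_m)\|\le Z_m^{(0)}\Delta_m,$$
where $\mathsf E[(Z_1^{(0)})^4]<\infty$.

**(A10).** $P\{\eta_m\ne\eta_m(\vartheta_m)\mid\mathcal G_m\}\le Cm^{-\nu\gamma_1}$, where $\nu\gamma_1(1-2/\xi_0)>1/2$.

We also use two conditions that are not listed in [14]. The second is needed only for $d=2$.

**(B).** There is $\rho>0$ such that, a.s., $v_\theta(\theta_n)'q_n\le-\rho\|q_n\|$ for all large $n$.

**(C).** The sequence $\{G_m(\cdot)\}$ is stationary and one-dependent, and $G_1(\theta)\to G_1(\theta^0)$ in probability as $\theta\to\theta^0$.

**Theorem 2.1** *Assume (A0)–(A8) and (B). In case (R), assume that $\bar\eta$ is Lipschitz on $D$. In case (F), assume (A9) and (A10). If $d=2$, assume (C). Then $\theta_n\to\theta^0$ a.s., with*

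$$\|\theta_n-\theta^0\|=o(a_n^{1/2-\delta})\quad\text{a.s. for every }\delta>2/(\nu\xi_0), \tag{2.2}$$

*and*

$$\sqrt{N_n}\,(\bar\theta_n-\theta^0)\xrightarrow{d}N\big(0,\ \bar\eta(\theta^0)^{-1}M_1^{-1}S(M_1^{-1})'\big). \tag{2.3}$$

*Here $S=H(\theta^0)$ if $d=1$. If $d=2$, then $S=H(\theta^0)+\Gamma+\Gamma'$, where $\Gamma=\mathsf E[G_1(\theta^0)G_2(\theta^0)']$.*

### 2.3 Relation to the Original Statement

Condition (A0) spells out the independence used in [14] when random parameters are substituted into a cycle and its bounds. Condition (A6) is printed there with a supremum. We take this to be a misprint, since it would not exclude a second stationary point.

With these readings, the hypotheses of [14, Theorems 4.1 and 5.1(ii)] imply (A0)–(A10) for $d=1$. Indeed, they require

$$\xi_0\ge\max\{2/\zeta,\,2p_1\},\qquad 0<\zeta<\delta'\nu<\frac{2\nu-1}4,\qquad \nu\gamma_1\Big(1-\frac1{p_1}\Big)>\frac12.$$

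This gives the inequality on $\gamma_1$ in (A10), and forces $\xi_0>8/(2\nu-1)$, where we need only $\xi_0>4/\nu$. They also require $6/\nu$ moments of $Z_1^{(0)}$, and bound the probability in (A10) by $Ca_{k_{m-1}}^{\gamma_1}\le Cm^{-\nu\gamma_1}$. Since $\delta'>2/(\nu\xi_0)$, the strong rate used in [14] is contained in (2.2).

Condition (B) holds trivially if only finitely many projections occur, which is the property on which [14, (2.26) and (3.37)] rest. Under the other conditions, (B) is equivalent to $\theta_n\to\theta^0$ a.s.; see Remark 3.1, which also gives sufficient conditions. It cannot be omitted.

**Example 2.1** Let $\theta=(x,y)$, $\eta_m\equiv1$, $J_i(\theta)=(x^2+4y^2)/2$, and $D=\{\|\theta\|\le3,\ x-y\le1\}$. All conditions of [14] hold, with $\theta^0=0$ and $v=\|\theta\|^2$. From the initial point $(2,1)$, the proposed point $(2-2a_n,\,1-4a_n)$ lies outside $D$. Under the cancelling rule, $\theta_n=(2,1)$ forever.

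The reduction of one-dependent cycles to independent ones in [14] does not preserve the covariance.

**Example 2.2** Let $D=[-1,1]$, $\eta_m\equiv1$, and $J_m(\theta)=\theta^2/2+\theta(\chi_{m-1}+\chi_m)$, where the $\chi_m$ are independent symmetric signs. The conditions of [14] hold, as do (C) and, by Remark 3.1, (B). Here $M_1=1$, $H(0)=2$, and $\Gamma=1$. By Theorem 2.1 the limiting variance is $4$, whereas the formula in [14] gives $2$.

For $d=2$, our (A9) and (A10) freeze the parameter one cycle earlier than the printed conditions. This is the delay that [14] already uses in case (R).

### 2.4 The Mean Gradient over a Cycle

The following identity is classical (see [8]). We prove it to keep the argument self-contained.

**Lemma 2.1** *Under (A0)–(A3), $\mathsf E[G_1(\theta)]=\bar\eta(\theta)f(\theta)$.*

**Proof.** The function $g=\mathsf E[G_1]/\bar\eta$ is bounded. In a run with constant parameter $\theta$, put $W_t=\max_{m\le t}\eta_m(\theta)(Z_m(\theta)+\sup\|g\|)$. Then $\|W_t\|_2\le C\sqrt t$ uniformly in $\theta$, and $\|dJ_t/d\theta\|\le W_t$. By (A1), the difference quotients of $J_t$ are bounded in $L^2$, so differentiation and expectation commute.

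The sum $\sum_{i\le t}(dJ_i/d\theta-g(\theta))$ differs by at most $W_t$ from

$$\sum_{m\le t}I\{k_{m-1}<t\}\big(G_m(\theta)-\eta_m(\theta)g(\theta)\big),$$

which has mean zero by (A0). Hence the gradients of $t^{-1}\sum_{i\le t}\mathsf E[J_i]$ converge uniformly to $g$. These functions converge to $\bar J$, so $f=g$. □

## 3 Convergence Rate and Averaging under a Bound on the Noise Sums

This section makes no use of regeneration. Given a function $h$ on $D$, write (1.1) as

$$\theta_{n+1}=\theta_n-a_n\big(h(\theta_n)+\varepsilon_{n+1}\big)+q_{n+1},\qquad T_n=\sum_{j=1}^n\varepsilon_j. \tag{3.1}$$

**Theorem 3.1** *Assume (A4)–(A6), with $h$ and a matrix $A$ in place of $f$ and $M_1$, and assume (B). Suppose that for some $p>2/\nu$,*

$$\|T_n-T_j\|_p\le C(n-j+n^\nu)^{1/2},\qquad 0\le j\le n. \tag{3.2}$$

*Then $\|\theta_n-\theta^0\|=o(a_n^{1/2-\delta})$ a.s. for every $\delta>1/(p\nu)$. In particular, $\theta_n\to\theta^0$ a.s. Moreover,*

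$$\sqrt n\,(\bar\theta_n-\theta^0)+A^{-1}T_n/\sqrt n\xrightarrow{P}0. \tag{3.3}$$

**Proof.** Take $\theta^0=0$. Dividing $a_n$ by $\bar a$ and multiplying $h$, $A$, and $\varepsilon_n$ by $\bar a$, we may assume $\bar a=1$. Put $b_n=1/a_n$. By (A4), $b_n$ is nondecreasing, $n^\nu\le b_n=o(n)$, and $a_{n+1}/a_n=1-o(a_n)$.

(i). *Smoothing the noise.* Define

$$\hat T_0=0,\qquad \hat T_{n+1}=(1-a_n)\hat T_n+a_nT_n,\qquad u_n=a_{n-1}(T_n-\hat T_n).$$

Then $\hat T_n=\sum_{j\le n}\pi_{nj}T_j$ is a convex combination with deterministic weights. Its mean lag $\ell_n=\sum_j\pi_{nj}(n-j)$ satisfies $\ell_0=0$ and $\ell_{n+1}=1+(1-a_n)\ell_n$, so $\ell_n\le b_n$ by induction. By (3.2) and Jensen's inequality,

$$\|u_n\|_p\le Ca_{n-1}\sum_j\pi_{nj}(n-j+n^\nu)^{1/2}\le Ca_{n-1}(\ell_n+n^\nu)^{1/2}\le C\sqrt{a_n}. \tag{3.4}$$

Since $\sum a_n^{p/2}<\infty$, it follows that $u_n\to0$ a.s.

The definitions give

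$$u_{n+1}=u_n-a_n\lambda_nu_n+a_n\varepsilon_{n+1},$$

where $\lambda_n=b_n-b_{n-1}+a_nb_{n-1}$ is bounded. Thus $a_n\varepsilon_{n+1}\to0$ a.s., and so $a_nf_{n+1}\to0$ and $q_n\to0$ a.s. Adding this recursion to (3.1) cancels the noise: $y_n=\theta_n+u_n$ satisfies

$$y_{n+1}=y_n-a_n\big(h(\theta_n)+\lambda_nu_n\big)+q_{n+1}. \tag{3.5}$$

(ii). *The iterates come arbitrarily close to $0$.* By (i) and (2.1), the segment from $y_n$ to $y_{n+1}$ lies within $o(1)$ of both $\theta_n$ and $\theta_{n+1}$. The mean value theorem, the uniform continuity of $v_\theta$ on bounded sets, and (B) give, a.s.,

$$v(y_{n+1})-v(y_n)\le-a_n\big(v_\theta(\theta_n)'h(\theta_n)-o(1)\big)-(\rho-o(1))\|q_{n+1}\|.$$

If $\liminf\|\theta_n\|>0$, then (A6) and $\sum a_n=\infty$ force $v(y_n)\to-\infty$. This is impossible because $y_n$ is bounded. Hence $\liminf\|y_n\|=0$ a.s.

(iii). *A scalar bound.* Let $Q=\int_0^\infty e^{-A't}e^{-At}dt$ and $|x|^2=x'Qx$. Since $A'Q+QA=I$, there is $c\in(0,1)$ such that $|(I-aA)x|\le(1-2ca)|x|$ for all small $a>0$. Choose $r>0$ so that the ball $\{|x|\le3r\}$ lies in $D$, and $|h(x)-Ax|\le c|x|$ on this ball.

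Fix a sample path, and let $n$ be large with $|y_n|\le r$. Then $|\theta_n|\le2r$ and $|a_nf_{n+1}|\le r$, so $q_{n+1}=0$. Substituting $\theta_n=y_n-u_n$ in (3.5), we get

$$|y_{n+1}|\le(1-ca_n)|y_n|+Ca_n|u_n|. \tag{3.6}$$

Since $C|u_n|\le cr$ for large $n$, this gives $|y_{n+1}|\le r$. By (ii) and induction, both (3.6) and $q_{n+1}=0$ hold for all large $n$.

Define the positive sequence

$$z_1=1,\qquad z_{n+1}=(1-ca_n)z_n+a_n|u_n|.$$

Comparison with (3.6) shows that $\sup_n|y_n|/z_n<\infty$ a.s. Also, $\|z_n\|_p=O(\sqrt{a_n})$. Indeed, if $B$ and $n$ are large and $\|z_n\|_p\le B\sqrt{a_n}$, then (3.4) gives

$$\|z_{n+1}\|_p\le B\sqrt{a_n}\,(1-ca_n/2)\le B\sqrt{a_{n+1}}.$$

With $s_n=z_n+|u_n|$, we therefore have an a.s. finite random variable $K$ such that

$$\|\theta_n\|\le Ks_n,\qquad \|s_n\|_p\le C\sqrt{a_n},\qquad n\ge1. \tag{3.7}$$

If $\delta p\nu>1$, then $\sum_n\mathsf E(a_n^{\delta-1/2}s_n)^p\le C\sum_na_n^{\delta p}<\infty$. This proves the strong rate.

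(iv). *Averaging.* By (3.1) and (A5),

$$A\theta_j+\varepsilon_{j+1}=b_j(\theta_j-\theta_{j+1})+b_jq_{j+1}+O(\|\theta_j\|^2).$$

Sum over $0\le j<n$, summing the first term on the right by parts. Only finitely many $q_j$ are nonzero and $D$ is bounded, so (3.7) gives an a.s. finite $K_1$ with

$$\|nA\bar\theta_n+T_n\|\le K_1\Big(1+b_ns_n+\sum_{j=1}^n(b_j-b_{j-1})s_j+\sum_{j=1}^ns_j^2\Big).$$

Since $(b_j-b_{j-1})/\sqrt{b_j}\le2(\sqrt{b_j}-\sqrt{b_{j-1}})$, the expression in parentheses has expectation $O(\sqrt{b_n}+n^{1-\nu})=o(\sqrt n)$. This proves (3.3). □

**Remark 3.1** Neither step (i) nor the verifications of (3.2) below use (B). Hence $a_nf_{n+1}\to0$ a.s. in any case. If $\theta_n\to\theta^0$ a.s., then $q_n=0$ eventually, and (B) holds. So (B) is necessary as well as sufficient for consistency.

In the following two situations, (A6) and (B) hold with $v=\|\theta-\theta^0\|^2/2$.

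(a) *$D$ is compact and convex, $\bar J$ is convex, and $\Pi_D$ is the nearest point projection.* Convexity and (A5) give $(\theta-\theta^0)'f(\theta)>0$ for $\theta\ne\theta^0$, and (A6) follows by continuity. Also, $q_n'(x-\theta_n)\ge0$ for all $x\in D$. For $q_n\ne0$, take $x=\theta^0-\rho q_n/\|q_n\|$ with a fixed small $\rho$ to obtain (B).

(b) *$D$ is a compact interval, $f$ vanishes only at $\theta^0$, and either projection rule is used.* By (A5) and (A7), $f$ has the sign of $\theta-\theta^0$. Since the steps tend to zero, a late correction occurs near an endpoint and points toward $\theta^0$.

## 4 Asymptotic Efficiency for Case (R)

From now on the conditions of Theorem 2.1 are in force, and $p=\xi_0/2>2/\nu$. The two lemmas of this section serve both cases. We use three classical facts.

- *Burkholder's inequality* [9, Theorem 2.10]. Martingale differences $V_m$ in $\mathbb R^l$ satisfy $\mathsf E\|\sum V_m\|^p\le C_{p,l}\,\mathsf E(\sum\|V_m\|^2)^{p/2}$.
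- *The martingale central limit theorem* [9, Corollary 3.1]. If martingale differences $V_m$ are bounded in $L^p$, $p>2$, and their conditional covariances converge in Cesàro mean, in probability, to a constant matrix $S$, then $n^{-1/2}\sum_{m\le n}V_m\xrightarrow{d}N(0,S)$.
- *The one-dependent central limit theorem* [6]. The same limit holds for a stationary, one-dependent, square integrable sequence of mean zero, with $S=\mathsf E[V_1V_1'+V_1V_2'+V_2V_1']$.

Call a sequence $\{V_m\}$ *centered* if $V_m$ is $\mathcal F_m$-measurable, $\mathsf E[V_m\mid\mathcal G_m]=0$, and $\mathsf E[\|V_m\|^p\mid\mathcal G_m]\le C$. By (A0)–(A3) and Lemma 2.1, the sequence

$$w_m=\begin{cases}G_m(\vartheta_m)-\bar\eta(\vartheta_m)f(\vartheta_m)&\text{in case (R)},\\ G_m(\vartheta_m)-\eta_m(\vartheta_m)f(\vartheta_m)&\text{in case (F)}\end{cases}$$

is centered.

**Lemma 4.1** *Let $\{V_m\}$ be centered. Let $I_m$ be $\mathcal G_m$-measurable indicators with $\sum_{m\le n}I_m\le N$, where $N$ is a constant. Then*

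$$\mathsf E\Big\|\sum_{m\le n}V_m\Big\|^2\le2\sum_{m\le n}\mathsf E\|V_m\|^2,\qquad \Big\|\sum_{m\le n}I_mV_m\Big\|_p\le C\sqrt N.$$

**Proof.** In each sum, the even terms and the odd terms form two martingale difference sequences. Orthogonality gives the first bound. The second follows from Burkholder's inequality, since by Hölder's inequality

$$\mathsf E\Big(\sum I_m\|V_m\|^2\Big)^{p/2}\le N^{p/2-1}\,\mathsf E\sum I_m\mathsf E[\|V_m\|^p\mid\mathcal G_m]\le CN^{p/2}.\qquad\square$$

**Lemma 4.2** *If $\theta_n\to\theta^0$ a.s., then*

$$\frac1{\sqrt n}\sum_{m\le n}w_m\xrightarrow{d}N(0,S),\qquad \frac{k_n}n\xrightarrow{P}\bar\eta(\theta^0).$$

**Proof.** We have $\vartheta_m\to\theta^0$ a.s. and $f(\theta^0)=0$. By bounded convergence, $\|w_m-G_m(\vartheta_m)\|_2\to0$.

If $d=1$, then $\mathsf E[w_mw_m'\mid\mathcal F_{m-1}]-H(\vartheta_m)\to0$ in $L^1$, and $H(\vartheta_m)\to H(\theta^0)$ a.s. The martingale central limit theorem applies.

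If $d=2$, the function $\varphi(\theta)=\mathsf E\|G_1(\theta)-G_1(\theta^0)\|^2$ is bounded, and it tends to zero at $\theta^0$ by (C) and uniform integrability. By (A0), $\mathsf E\|G_m(\vartheta_m)-G_m(\theta^0)\|^2=\mathsf E\varphi(\vartheta_m)\to0$. Lemma 4.1 now gives $\|\sum_{m\le n}(w_m-G_m(\theta^0))\|_2=o(\sqrt n)$, and the one-dependent central limit theorem applies to $\{G_m(\theta^0)\}$.

For the second assertion, write

$$\eta_m=\big(\eta_m-\eta_m(\vartheta_m)\big)+\big(\eta_m(\vartheta_m)-\bar\eta(\vartheta_m)\big)+\bar\eta(\vartheta_m).$$

The first term vanishes in case (R). In case (F) it tends to zero in $L^1$, by (A9), (A10), and the Schwarz inequality. The second term is centered, so its averages tend to zero in $L^2$. The third tends to $\bar\eta(\theta^0)$ a.s. □

**Proof of Theorem 2.1 in case (R).** Take $h=\bar\eta f$ and $A=\bar\eta(\theta^0)M_1$. Since $\bar\eta\ge1$ is bounded and Lipschitz, $h$ is Lipschitz and satisfies (A5) and (A6). The noise is

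$$\varepsilon_m=w_m+h(\theta_{m-2})-h(\theta_{m-1}),$$

so $\|\varepsilon_m-w_m\|_p\le Cm^{-\nu}$ by (2.1). As $\sum_{j<m\le n}m^{-\nu}\le C(n-j)^{1-\nu}$, Lemma 4.1 gives (3.2). Also, $\|T_n-\sum_{m\le n}w_m\|_p=o(\sqrt n)$.

Theorem 3.1 gives consistency and (2.2). Together with Lemma 4.2, it gives

$$\sqrt n(\bar\theta_n-\theta^0)\xrightarrow{d}N\big(0,\ A^{-1}S(A^{-1})'\big).$$

Since $N_n/n\xrightarrow{P}\bar\eta(\theta^0)$, (2.3) follows. □

## 5 Asymptotic Efficiency for Case (F) with $L\ge1$

Take $h=f$ and $A=M_1$. Define

$$\tilde T_t=\sum_{i=1}^t\big(\beta_i-f(\tilde\theta_{i-1})\big),\qquad e_m=\tilde T_{k_m}-\tilde T_{k_{m-1}},\qquad R_m=\eta_m(\theta^*)\big(Z_m(\theta^*)+\sup_D\|f\|\big).$$

Then $T_n=\tilde T_{nL}/L$. By (A9), $R_m$ bounds the sum of $\|\beta_i\|+\|f(\tilde\theta_{i-1})\|$ over cycle $m$. By (A0) and (A3), $\mathsf E[R_m^p\mid\mathcal G_m]\le C$.

The effect of changing the parameter within a cycle is contained in one estimate.

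**Lemma 5.1** *Let $\mu_m=\mathsf E[\|e_m-w_m\|\mid\mathcal G_m]$. Then $\|\mu_m\|_p\le Cm^{-\gamma}$ for some $\gamma>1/2$.*

**Proof.** Every update made at a time in $(k_{m-d},k_m]$ has step size at most $Cm^{-\nu}$, because $k_{m-d}\ge m-2$. These updates use disjoint sets of observations, all from cycles $m-L,\dots,m$. Hence, by (2.1), with $R_j=0$ for $j\le0$,

$$\Delta_m\le Cm^{-\nu}(R_{m-L}+\dots+R_m),\qquad\text{so that}\qquad \|\Delta_m\|_p\le Cm^{-\nu}.$$

When $\eta_m=\eta_m(\vartheta_m)$, the sums $e_m$ and $w_m$ can be compared term by term, using (A7) and (A9). Thus

$$\|e_m-w_m\|\le\eta_m(\theta^*)(Z_m^{(0)}+B_1)\Delta_m+(R_m+\|w_m\|)\,I\{\eta_m\ne\eta_m(\vartheta_m)\}.$$

The factor $\eta_m(\theta^*)(Z_m^{(0)}+B_1)$ is bounded in $L^2$ and independent of $\mathcal G_m$. The conditional Schwarz and Hölder inequalities, with (A10), give

$$\mu_m\le C\,\mathsf E[\Delta_m^2\mid\mathcal G_m]^{1/2}+Cm^{-\nu\gamma_1(1-1/p)}.$$

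Take $L^p$ norms, and put $\gamma=\min\{\nu,\ \nu\gamma_1(1-1/p)\}$. □

**Proof of Theorem 2.1 in case (F).** Let $\tau(t)=\min\{m\ge0:k_m\ge t\}$. Then $\tau(t)\le t$, and $\{m\le\tau(t)\}=\{k_{m-1}<t\}\in\mathcal G_m$. Completing the current cycle changes $\tilde T_t$ by at most $\max_{m\le t}R_m$, so

$$\Big\|\tilde T_t-\sum_{m\le\tau(t)}e_m\Big\|_p\le Ct^{1/p}\le Ct^{\nu/2}. \tag{5.1}$$

(i). *The moment inequality.* For $0\le s\le t$, let $I_m=I\{s\le k_{m-1}<t\}$. This is the $\mathcal G_m$-measurable indicator of $\{\tau(s)<m\le\tau(t)\}$, and $\sum_mI_m\le t-s$. The sequence $V_m=e_m-\mathsf E[e_m\mid\mathcal G_m]$ is centered, and $\|\mathsf E[e_m\mid\mathcal G_m]\|\le\mu_m$. By the Schwarz inequality,

$$\Big\|\sum_mI_me_m\Big\|\le\Big\|\sum_mI_mV_m\Big\|+\sqrt{t-s}\,\Big(\sum_m\mu_m^2\Big)^{1/2}.$$

Both terms on the right have $L^p$ norm at most $C\sqrt{t-s}$. For the first, use Lemma 4.1. For the second, use $\|\sum\mu_m^2\|_{p/2}\le\sum\|\mu_m\|_p^2<\infty$. With (5.1), this gives

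$$\|\tilde T_t-\tilde T_s\|_p\le C(t-s+t^\nu)^{1/2}.$$

Taking $t=nL$ and $s=jL$ proves (3.2). Theorem 3.1 now yields consistency, (2.2), and

$$\sqrt{N_n}\,(\bar\theta_n-\theta^0)+M_1^{-1}\tilde T_{N_n}/\sqrt{N_n}\xrightarrow{P}0. \tag{5.2}$$

(ii). *The limit of the noise.* By (5.1) and Lemma 5.1,

$$\mathsf E\Big\|\tilde T_t-\sum_{m\le\tau(t)}w_m\Big\|\le Ct^{\nu/2}+\sum_{m\le t}\mathsf E\mu_m=o(\sqrt t).$$

Put $m_t=\lfloor t/\bar\eta(\theta^0)\rfloor\le t$. Since $k_n$ is increasing, Lemma 4.2 implies $\tau(t)/t\xrightarrow{P}1/\bar\eta(\theta^0)$. By bounded convergence, $\mathsf E|\tau(t)-m_t|=o(t)$. Applying Lemma 4.1 to the centered sequence $(I\{m\le\tau(t)\}-I\{m\le m_t\})w_m$, we obtain

$$\mathsf E\Big\|\sum_{m\le\tau(t)}w_m-\sum_{m\le m_t}w_m\Big\|^2\le C\,\mathsf E|\tau(t)-m_t|=o(t).$$

Lemma 4.2 therefore gives $\tilde T_t/\sqrt t\xrightarrow{d}N(0,\ S/\bar\eta(\theta^0))$. By (5.2), this proves (2.3). □

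Formula (5.2) explains why the limit does not depend on $L$: to first order, the averaged error depends only on the total noise in the $N_n$ observations, and not on how they are grouped into updates. As in [14], the result is asymptotic and requires an interior optimizer. The constant $K$ in (3.7) absorbs the initial phase of the run, including all projections, and we give no bound on its size.
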